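# An Exact Criterion for the Strong Convergence of Tikhonov Regularized Second-order plus First-order Primal-dual Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual dynamical system of Sun, Zheng and Teo for separable convex optimization in Hilbert spaces, in which a Tikhonov term $\epsilon(t)$ acts on the primal variables only. For subexponential time scalings $\beta$ and strictly dissipative damping, we determine all nonincreasing $\epsilon$ that guarantee strong convergence to the minimal norm solution. Let $\tau=1+\int\beta$. The necessary and sufficient condition is that $\tau\epsilon$ be almost increasing and, if it is unbounded, that $\epsilon$ oscillate slowly as a function of $\tau$. In particular, the classical condition $\int\beta\epsilon=+\infty$ is not sufficient. The known convergence in the inferior limit sense cannot be upgraded under its hypotheses, since the trajectory may then be unbounded. Sufficiency follows from a Lyapunov function with memory. Necessity follows from three constructions with Lipschitz continuous gradients.

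## 1 Introduction

Let $\mathcal X,\mathcal Y,\mathcal Z$ be real Hilbert spaces. Consider the problem
$$\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$
where $f,g$ are convex and continuously differentiable, $A,B$ are bounded linear operators, and $b\in\mathcal Z$.

A vanishing Tikhonov term is added to a dynamical system in order to obtain strong convergence to the minimal norm solution. For a maximally monotone operator $\mathcal M$ with a zero, Cominetti et al. [5] study
$$\dot z(t)+\mathcal Mz(t)+\epsilon(t)z(t)\ni0 .$$
They prove this convergence whenever $\epsilon$ decreases to zero and $\int\epsilon=+\infty$. With a time scaling $\beta$, the condition reads $\int\beta\epsilon=+\infty$. For inertial systems, Attouch et al. [1] obtain convergence in the inferior limit sense. They obtain full convergence if the trajectory eventually stays inside or outside a certain ball.

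For constrained problems, He et al. [6] couple a second-order primal equation with a first-order dual equation, and Zhu et al. [12] add a Tikhonov term to a system of this type. For problem (1), Sun et al. [10] propose
$$\begin{cases}\ddot x+\gamma\dot x+\beta(t)\big(\nabla f(x)+A^*\lambda+A^*(Ax+By-b)+\epsilon(t)x\big)=0,\\ \ddot y+\gamma\dot y+\beta(t)\big(\nabla g(y)+B^*\lambda+B^*(Ax+By-b)+\epsilon(t)y\big)=0,\\ \dot\lambda=\beta(t)\big(A(x+\delta\dot x)+B(y+\delta\dot y)-b\big).\end{cases}\tag{2}$$
Assuming $\int\epsilon<+\infty$ and $\beta\epsilon\to+\infty$, they again prove convergence in the inferior limit sense, and full convergence under the ball condition [10, Theorem 5.1].

Zhu et al. [13] attribute this kind of limitation to the absence of a Tikhonov term in the dual equation. Full convergence is indeed known for several systems that also regularize the multiplier [3, 9, 13]. Li and Xiao [8] remove the ball condition for a mixed-order system with critical regularization in finite dimension. These results give sufficient conditions. They leave open which functions $\epsilon$ make (2) converge, and whether the inferior limit is a defect of the proof or of the system.

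We answer both questions under the following standing assumption.

**(H)** $\gamma,\delta>0$ and $\gamma\delta>1$. The functions $\beta,\epsilon$ are positive and $C^1$ on $[t_0,+\infty)$. Moreover, $\beta$ is nondecreasing with $\dot\beta/\beta\to0$, and $\epsilon$ is nonincreasing with $\epsilon\to0$.

Put
$$\tau(t)=1+\int_{t_0}^t\beta(s)\,ds,\qquad N(t)=\tau(t)\epsilon(t),\qquad N^*(t)=\max_{s\le t}N(s).$$
We call $\epsilon$ *slowly oscillating* if $\epsilon(s)/\epsilon(t)\to1$ whenever $s,t\to+\infty$ and $\tau(s)/\tau(t)\to1$. Consider the conditions:

**(C1)** $N$ is almost increasing, that is, $\sup_t N^*(t)/N(t)<+\infty$.

**(C2)** $N$ is bounded or $\epsilon$ is slowly oscillating.

The contributions are as follows.

(i) System (2) converges strongly to the minimal norm solution, for every problem with a saddle point and all initial data, **if and only if (C1) and (C2) hold** (Theorem 4.1). Sufficiency needs no ball condition, Lipschitz constant or closed range. It comes with the feasibility rate $o(\sqrt{1+\beta\epsilon}/\beta)$.

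(ii) If $N$ is unbounded and (C1) fails, the primal trajectory can be unbounded. This occurs under the hypotheses of [10, Theorem 5.1].

(iii) If $N$ is bounded and (C1) fails, all trajectories are bounded but some do not converge strongly. This occurs even when $\int\beta\epsilon=+\infty$.

Two ideas are adapted from elsewhere. Comparing a convex gradient with a running average of itself is the principle behind the multipliers of Zames and Falb [11]. Here the average is time dependent and is chosen to cancel the Tikhonov force. Turning a vector through an orthonormal sequence with little loss of norm goes back to Baillon [2] and Hundal [7]. Here it serves to store energy in the multiplier.

Section 2 fixes the notation, and Section 3 constructs the Lyapunov function. Sections 4 and 5 prove sufficiency and necessity. Section 6 gives examples.

## 2 Preliminaries

Write $\mathcal H=\mathcal X\times\mathcal Y$, $z=(x,y)$, $Kz=Ax+By$ and
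$$\mathcal L(z,\lambda)=\Phi(z)+\langle\lambda,Kz-b\rangle+\tfrac12\|Kz-b\|^2.$$
Problem (1) is *admissible* if $\mathcal L$ has a saddle point. A *trajectory* is a $C^2\times C^1$ solution $(z,\lambda)$ of (2) on $[t_0,+\infty)$. If $\nabla\Phi$ is Lipschitz continuous, exactly one trajectory passes through any data prescribed at any time. We may therefore increase $t_0$, keeping the function $\tau$, and assume that
$$\vartheta:=1-\delta\dot\beta/\beta\in[3/4,1].$$
Set $\kappa=\gamma\delta-1$ and $\ell=\ln\tau$. By (H), $\dot\ell=\beta/\tau\to0$. The letter $C$ denotes positive constants that may change from line to line.

Fix a saddle point $(z^*,\lambda^*)$. Unless stated otherwise, $z^*$ is the minimal norm solution. Put $u=z-z^*$, write $\lambda$ for $\lambda-\lambda^*$, and define
$$F(u)=\mathcal L(z^*+u,\lambda^*)-\mathcal L(z^*,\lambda^*),\qquad q(u)=\tfrac12\|u\|^2+\langle z^*,u\rangle .$$
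The function $F$ is convex and nonnegative, and it vanishes exactly when $z^*+u$ solves (1). With $\hat u=u+\delta\dot u$, system (2) becomes
$$\ddot u+\gamma\dot u+\beta\big(\nabla F(u)+K^*\lambda+\epsilon(u+z^*)\big)=0,\qquad\dot\lambda=\beta K\hat u.\tag{3}$$
The minimizer $u_\rho$ of $F+\rho q$ tends strongly to $0$ as $\rho\downarrow0$ [4, Chapter 23]. Hence $\min(F+\rho q)\ge\rho q(u_\rho)=-o(\rho)$.

Along a trajectory we write $F,q$ for $F(u),q(u)$, and set
$$G=\langle\nabla F(u),u\rangle-F\ge0,\qquad Q(a,a')=\tfrac\gamma2\|a\|^2+\langle a,a'\rangle+\tfrac\delta2\|a'\|^2,$$
$$Q=Q(u,\dot u),\qquad E=Q+\delta\beta F+\tfrac12\|\lambda\|^2,\qquad\hat E=E+\delta\beta\epsilon q.$$
The form $Q$ is positive definite, and $\langle\ddot u+\gamma\dot u,\hat u\rangle=\dot Q+\kappa\|\dot u\|^2$. Testing (3) with $\hat u$ gives the usual energy identity (compare [10, Theorem 4.1]):
$$\dot{\hat E}+\kappa\|\dot u\|^2+\vartheta\beta(F+\epsilon q)+\beta\big(G+\tfrac\epsilon2\|u\|^2\big)=\delta\beta\dot\epsilon\,q.\tag{4}$$

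A *window* is an interval $[s,t]$ with $\ell(t)-\ell(s)\le3$. We have $q\ge-\frac12\|z^*\|^2$, $F+\epsilon q\ge-o(\epsilon)$ and $\beta=o(\tau)$. So (4) gives, uniformly over windows as $s\to+\infty$,
$$\hat E(t)+\int_s^t\big(G+\tfrac\epsilon2\|u\|^2\big)\,d\tau\le\hat E(s)+o(N(s)).\tag{5}$$
Under (C1),
$$\epsilon(t)\le\epsilon(s)\le Ce^{\ell(t)-\ell(s)}\epsilon(t)\qquad(s\le t),\tag{6}$$
so $\epsilon$ and $N$ vary by bounded factors on windows.

Finally, $\tilde\lambda:=\lambda-\delta\beta Ku$ satisfies
$$\dot{\tilde\lambda}=\vartheta\beta Ku=\tfrac\vartheta\delta(\lambda-\tilde\lambda).\tag{7}$$

## 3 Asymptotic Properties of the Dynamical System (2)

The errors in (5) need not be summable over consecutive windows. We remove them by averaging the equation.

Let $\alpha,\omega$ be positive $C^1$ functions on an interval with left endpoint $t_1$. Denote by $[\varphi]$ a solution of $\dot X+\alpha X=\beta\omega\varphi$, and put
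$$m=[1],\quad c=[\epsilon],\quad\pi=[\nabla F(u)],\quad P=[G],\quad\mu=[\lambda].$$
Unless stated otherwise, $\pi,P,\mu$ vanish at $t_1$. Given $\eta>0$, we call these data a *filter* if:

* **(F1)** $m>0$, $\dot m=m_1\beta$ for a constant $m_1\ge0$, and $\dot c\le0$.
* **(F2)** $\alpha\le\eta$, $\ \omega\le\eta c$, $\ \dot\omega\le\alpha\omega$, and $\dot\alpha/\alpha\le\alpha+\dot\beta/\beta$.
* **(F3)** At time $t_1$, $\langle\pi,h\rangle\le mF(h)+P$ for all $h\in\mathcal H$.

The inequality in (F3) persists at all later times, because $F(h)+G-\langle\nabla F(u),h\rangle\ge0$ by convexity. In particular,
$$P\ge0,\qquad Y:=mF+P-\langle\pi,u\rangle\ge0.$$
Set
$$\bar\lambda=\mu/m,\quad d=\lambda-\bar\lambda,\quad w=\omega-m_1=\alpha m/\beta,\quad\chi=-cz^*-\pi-K^*\mu.$$
For $\eta\le1/(2\gamma)$, define $v,e,p$ by
$$\chi=cv+\omega p,\qquad e=u-v,\qquad p=\dot u+\gamma e.$$
Finally, put $\Theta=\|e\|^2+\|\dot u\|^2$ and
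$$U=P+\delta\alpha Y+\tfrac w2\|d\|^2+wQ+\tfrac{c-\gamma\omega}2\|v\|^2+\tfrac{\delta\alpha c}2\|e\|^2,$$
$$D=\alpha Y+\alpha w\|d\|^2+\alpha c\|e\|^2+\omega\|\dot u\|^2+|\dot\omega|\Theta .$$

**Lemma 3.1.** There are $\eta\in(0,1)$ and $C$, depending only on $\gamma$ and $\delta$, such that every filter satisfies
$$\frac d{dt}(m_1E+U)+\tfrac34m_1\beta F+C^{-1}D\le-\dot c\,(q+\delta\dot q),\tag{8}$$
$$C^{-1}\big((w+\alpha c)\|u\|^2+w\|\dot u\|^2\big)\le U\le P+Cc\|u\|^2+CD/\alpha.\tag{9}$$

*Proof.* The bounds (9) follow from $u=v+e$ and the definiteness of $Q$. For (8), we evaluate the three terms of the identity
$$\langle\dot\pi,\hat u\rangle+\langle K^*\dot\mu,\hat u\rangle+\langle\dot\chi+\dot cz^*,\hat u\rangle=0.$$

*First term.* Since $\beta\omega=\dot m+\alpha m$, we have $\langle\dot\pi,u\rangle=\dot mF+\dot P+\alpha Y$. Hence $\dot Y+\alpha Y=m\dot F-\langle\pi,\dot u\rangle$, and so $\langle\dot\pi,\dot u\rangle=\dot m\dot F+\alpha(\dot Y+\alpha Y)$. Thus
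$$\langle\dot\pi,\hat u\rangle=\frac d{dt}\big(P+\delta m_1\beta F+\delta\alpha Y\big)+m_1\vartheta\beta F+(\alpha+\delta\alpha^2-\delta\dot\alpha)Y.$$
By (F2), the last coefficient is at least $3\alpha/4$.

*Second term.* We have $\dot\mu=\beta(m_1\lambda+wd)$ and $\dot{\bar\lambda}=(\beta\omega/m)d$. Also $\dot w/w\le\alpha+\dot m/m=\beta\omega/m$. Therefore
$$\langle K^*\dot\mu,\hat u\rangle=\langle m_1\lambda+wd,\dot\lambda\rangle\ge\frac d{dt}\Big(\tfrac{m_1}2\|\lambda\|^2+\tfrac w2\|d\|^2\Big)+\tfrac12\alpha w\|d\|^2.$$

*Third term.* Put $\sigma=\beta\omega\epsilon=\dot c+\alpha c>0$. By (3), $\dot\chi+\alpha\chi=\omega(\ddot u+\gamma\dot u)+\sigma u$. Comparing this with the derivative of $\chi=cv+\omega p$ gives
$$\dot\chi=\omega(\ddot u+\gamma\dot u)+\dot cv+R,\qquad R:=\sigma e-\alpha\omega p=(c-\gamma\omega)\dot v+\dot\omega p.\tag{10}$$
Direct expansion shows that
$$\langle z^*+v,\hat u\rangle=q+\delta\dot q+\tfrac12\|v\|^2-\tfrac12\|e\|^2-\delta\langle e,\dot u\rangle,$$
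$$Q-\tfrac\gamma2\|v\|^2-\langle p,v\rangle=Q(e,\dot u).$$
Split $\hat u=v+(e+\delta\dot u)$. Use the second expression for $R$ against $v$, and the first against $e+\delta\dot u$. This yields
$$\begin{aligned}\langle\dot\chi+\dot cz^*,\hat u\rangle={}&\frac d{dt}\Big(\omega Q+\tfrac{c-\gamma\omega}2\|v\|^2\Big)+\dot c(q+\delta\dot q)+\kappa\omega\|\dot u\|^2+\tfrac{\sigma+\alpha c}2\|e\|^2\\&+\delta\alpha c\langle e,\dot u\rangle-\dot\omega Q(e,\dot u)-\alpha\omega\langle p,e+\delta\dot u\rangle.\end{aligned}$$
From $\dot u=\dot e+\dot v$, (10), (F1) and (F2),
$$\delta\alpha c\langle e,\dot u\rangle\ge\frac d{dt}\Big(\tfrac{\delta\alpha c}2\|e\|^2\Big)-\tfrac{\alpha c}2\big(\delta\eta+\tfrac14\big)\|e\|^2-C\alpha(\alpha\omega+|\dot\omega|)\Theta.$$
Consider separately the cases $\dot\omega\le0$ and $0<\dot\omega\le\alpha\omega$. In both, for small $\eta$,
$$-\dot\omega Q(e,\dot u)-C\alpha|\dot\omega|\Theta\ge C^{-1}|\dot\omega|\Theta-C\alpha\omega\Theta.$$
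The remaining errors are at most $C\alpha\omega\Theta\le C\eta(\alpha c\|e\|^2+\omega\|\dot u\|^2)$, and they are absorbed for small $\eta$. Adding the three terms proves (8). ∎

We fix this $\eta$ from now on. The first filter keeps $c$ constant, so that the right-hand side of (8) vanishes.

**Theorem 3.1.**

(i) Every trajectory satisfies $E+\beta\epsilon\|u\|^2=O(N^*)$. If $N$ is unbounded, then $E+\beta\epsilon\|u\|^2=o(N^*)$.

(ii) Let $(z^*,\lambda^*)$ be any saddle point, and suppose that $u,\dot u,\lambda$ vanish at $t_0$. Then, with $C$ independent of the problem and of $T$,
$$\int_{t_0}^T(\beta F+\|\dot u\|^2)\,dt\le C(1+N^*(T))\|z^*\|^2.$$

*Proof.* Let $M=C_1(1+N^*(T))$, where $C_1=\max\{4,\,2/\eta,\,2\sup\dot\ell/\eta\}$. Let $m_0\ge0$ satisfy $m_0\epsilon(t_1)\le1/4$. On $[t_1,T]$ take
$$m=m_0+\frac\tau M,\qquad\omega=\frac1{M(1-\epsilon m)},\qquad\alpha=\beta\epsilon\omega,\qquad c=1.\tag{11}$$
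These functions solve the equations defining $m$ and $c$. Since $\epsilon m\le1/2$, we have $1/M\le\omega\le2/M\le\eta$ and $\alpha\le\eta$. Moreover,
$$\frac{\dot\omega}\omega=\frac{\dot\epsilon m+\epsilon\beta/M}{1-\epsilon m}\le\alpha .$$
Hence (F1) and (F2) hold. By Lemma 3.1, $V=E/M+U$ is nonincreasing, and
$$(E+\beta\epsilon\|u\|^2)(T)+\int_{t_1}^T(\beta F+\|\dot u\|^2)\,dt\le CM\,V(t_1).$$

Take first $t_1=t_0$ and $m_0=0$. In case (ii), $V(t_0)\le C\|z^*\|^2$, which proves (ii). If $N$ is bounded, one $M$ serves for all $T$, which proves (i) in that case.

Now let $N$ be unbounded. Fix $\rho>0$, and choose $m_0=1/\rho$ and $t_1$ with $\epsilon(t_1)\le\rho/4$. Start the filter from
$$\pi=m_0\nabla F(u_\rho)=-(z^*+u_\rho),\qquad P=\langle\pi,u_\rho\rangle,\qquad\mu=0.$$
Convexity gives (F3), and $\chi(t_1)=u_\rho$. As $T\to+\infty$, we have $M\to+\infty$ and
$$V(t_1)\to P(t_1)+\tfrac12\|u_\rho\|^2=-q(u_\rho).$$
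This limit tends to zero with $\rho$, which proves (i). ∎

## 4 Strong Convergence Results

**Theorem 4.1.** Under (H), the following statements are equivalent.

(a) For every admissible problem and every trajectory of (2), $z(t)$ converges strongly to the minimal norm solution.

(b) The same holds for all admissible problems on separable spaces with $\nabla\Phi$ Lipschitz continuous and $K$ compact.

(c) Conditions (C1) and (C2) hold.

In this case,
$$\|\dot z(t)\|+\beta(t)\|Ax(t)+By(t)-b\|=o\big(\sqrt{1+\beta(t)\epsilon(t)}\big).$$

Clearly (a) implies (b). The next three propositions show that (c) implies (a) and the rate. Section 5 shows that (b) implies (c).

**Proposition 4.1.** Suppose that (C1) holds and $N$ is bounded. For the filter (11) on $[t_0,+\infty)$ with $m_0=0$, we have $U\to0$ and $u\to0$.

*Proof.* Call a nonnegative function *null* if its integral with respect to $d\ell$ over windows tends to zero at infinity. Call a function *flat* if its oscillation over windows tends to zero. A function that is both null and flat tends to zero.

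By (C1), $N$ is bounded away from zero. So $\omega$, $w$ and $\alpha/\dot\ell$ lie between positive constants. By (8), $V=E/M+U$ converges and $\int(D+\beta F)\,dt<+\infty$. Hence $u,\dot u,v,\lambda,\bar\lambda$ are bounded, and $D/\alpha$, $\|d\|$, $\|e\|$, $\|\dot u\|$ and $\beta F$ are null.

Since $\|\dot{\bar\lambda}\|\le2\dot\ell\|d\|$, the function $\bar\lambda$ is flat. By (10),
$$\|\dot v\|\le C(\alpha+|\dot\omega|)\sqrt\Theta .$$
Here $(\alpha+|\dot\omega|)\Theta\le CD$. The integrals of $\alpha+|\dot\omega|$ over windows are bounded, because $\omega$ is bounded and $\dot\omega\le\alpha\omega$. By the Cauchy–Schwarz inequality, $v$ is flat.

It follows that $E_1=\frac12\|\bar\lambda\|^2+\frac\gamma2\|v\|^2$ is flat and $|E-E_1|$ is null. Also $\hat E-E\to0$, since $\beta\epsilon\to0$.

Given a unit interval in the variable $\ell$, choose $s$ in the preceding unit interval and $t$ in the following one, with $|E-E_1|=o(1)$ at both times. Then $\hat E(s)-\hat E(t)=o(1)$. Applying (5) on $[s,t]$ and its subintervals shows that $E$ is flat and that
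$$\int(G+\epsilon\|u\|^2)\,d\tau\to0\quad\text{over windows}.$$
Thus $\|u\|^2$ is null, and $\dot P+\alpha P=\beta\omega G$ gives $P\to0$. By (9), $U$ is null. It is also flat, since $U=V-E/M$. Therefore $U\to0$, and (9) gives $u\to0$. ∎

If (C1) holds and $N$ is unbounded, then $N\to+\infty$. In this case we use a filter with short memory:
$$m=1,\qquad\omega=\frac{\eta\epsilon}{1+\beta\epsilon},\qquad\alpha=\beta\omega,\qquad t_1=t_0,\qquad c(t_0)=\epsilon(t_0).\tag{12}$$
Here $\omega$ is nonincreasing, $c\ge\epsilon$ and $\dot c=\alpha(\epsilon-c)\le0$, so (F1)–(F3) hold. Moreover, $m_1=0$, $w=\omega$ and $\omega\tau\to+\infty$. By (9), $\epsilon\|u\|^2\le CU$.

The second alternative in the next proposition is needed in Section 5.

**Proposition 4.2.** Suppose that (C1) holds and $N$ is unbounded. Suppose also that $\epsilon$ is slowly oscillating or that $u\to0$. For the filter (12), we have $U=o(\epsilon)$. In particular, $u\to0$.

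*Proof.* Theorem 3.1, (C1) and (5) give
$$\int(G+\epsilon\|u\|^2)\,d\tau=o(N)\quad\text{over windows}.\tag{13}$$
We need three further estimates for $s\le t$.

First, the equation for $c$ gives
$$c(t)\le\epsilon(s)+c(s)\exp\big(-\omega(t)(\tau(t)-\tau(s))\big).\tag{14}$$
Fix the difference $\ell(t)-\ell(s)>0$. The exponential then tends to zero, so iterating (14) and using (6) gives $c\le C\epsilon$. If $\epsilon$ is slowly oscillating, letting the fixed difference tend to zero also gives $c/\epsilon\to1$.

Second,
$$U(t)+C^{-1}\int_s^tD\,dt\le U(s)+C\big(c(s)-\epsilon(t)\big)\max_{[s,t]}|q|.\tag{15}$$
Indeed, on $[s,t]$ the quantities $\max|\dot c|$, $\int|\dot c|$ and $\int|\dot\epsilon|$ are at most $c(s)-\epsilon(t)$. Also
$$\ddot c=(\dot\alpha/\alpha)\dot c+\alpha\dot\epsilon-\alpha\dot c\ge\dot c/(4\delta)+\dot\epsilon .$$
This bounds the negative part of $\ddot c$, and hence $\int|\ddot c|\le C(c(s)-\epsilon(t))$. Now integrate (8), and integrate the term $\dot c\dot q$ by parts.

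Third,
$$\int_s^tU\,d\tau\le C\int_s^t(G+\epsilon\|u\|^2)\,d\tau+\frac C{\omega(t)}\Big(\max_{[s,t]}U+\int_s^tD\,dt\Big).\tag{16}$$
This follows from (9), because $P\,d\tau=G\,d\tau-dP/\omega$ and $-\int_s^tdP/\omega\le\max P/\omega(t)$.

Fix $\varepsilon\in(0,1/2)$, and note that $|q|\le C(1+U/\epsilon)$. Under either alternative there is $\varsigma\in(0,1]$ with the following property. If $s$ is large and $\ell(t)-\ell(s)\le2\varsigma$, the last term in (15) is at most $\varepsilon(\epsilon(t)+\max_{[s,t]}U)$.

Let $J_n=\{n\varsigma\le\ell\le(n+1)\varsigma\}$ and $p_n=\min_{J_n}U/\epsilon$. Starting (15) at a point where this minimum is attained gives
$$\max_{J_{n+1}}\frac U\epsilon+\int_{J_{n+1}}\frac D\epsilon\,dt\le C(p_n+\varepsilon),$$
with $C$ independent of $\varepsilon$ and $\varsigma$. Then (13), (16) and $\omega\tau\to+\infty$ give $p_{n+1}\le o(1)(1+p_n)$. Thus $p_n\to0$ and $\limsup U/\epsilon\le C\varepsilon$. Since $\varepsilon$ is arbitrary, $U=o(\epsilon)$. ∎

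**Proposition 4.3.** Under the hypotheses of Proposition 4.1 or 4.2,
$$\|\dot u\|+\|d\|+\|\tilde\lambda-\bar\lambda\|+\beta\|Ku\|=o\big(\sqrt{1+\beta\epsilon}\big).$$

*Proof.* For the first two terms, this follows from the estimates of $U$. By (7), $\zeta=\tilde\lambda-\bar\lambda$ satisfies $\dot\zeta+(\vartheta/\delta)\zeta=O(\|d\|)$. By (6),
$$(1+\beta\epsilon)(s)\le Ce^{\ell(t)-\ell(s)}(1+\beta\epsilon)(t)\qquad(s\le t).$$
Since $\dot\ell\to0$, variation of constants gives the estimate for $\zeta$. Finally, $\delta\beta Ku=d-\zeta$. ∎

## 5 Necessity of the Conditions

In this section, functions of time are regarded as functions of $\tau$, and a prime denotes $d/d\tau$. Dots keep their meaning. We take $\mathcal Y=\{0\}$, and denote by $(\mathbf e_i)$ and $(\mathbf f_j)$ orthonormal bases of $\mathcal H$ and $\mathcal Z$. We write $a^\pm=\max\{\pm a,0\}$.

In every example $b=Kz^*$, the pair $(z^*,0)$ is a saddle point, $\nabla\Phi$ is Lipschitz continuous and $K$ is compact. Theorems 5.1–5.3 cover all the ways in which statement (c) of Theorem 4.1 can fail.

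The first two constructions use
$$K\mathbf e_i=k_i,\qquad\Phi(z^*+u)=\tfrac12\sum_i\big(a_iu_i^2+(u_i^-)^2\big),\qquad0\le a_i\le1.\tag{17}$$
A *test pair* $(\xi,\nu)$ consists of a locally Lipschitz curve $\xi$ in $\mathcal H$ with nonnegative coordinates and a curve $\nu$ in $\mathcal Z$ with $\nu'=K\xi$. Define
$$\tilde\nu=\nu-\frac{1+\delta\beta}\vartheta\nu',\qquad r_i=\vartheta\langle\tilde\nu,k_i\rangle+\gamma\xi_i'-(\epsilon+a_i)\xi_i,$$
$$\Gamma=\sum_i\int\big((r_i^+)^2+\beta(\xi_i')^2\big)d\tau+\sum_{a_i>0}\int\frac{(r_i^-)^2}{a_i}d\tau,\qquad\Gamma_0=\sum_{a_i=0}\int r_i^-\,d\tau.$$

**Lemma 5.1.** Let $\Lambda=\langle\tilde\lambda,\nu\rangle+\langle\dot u+\gamma u,\xi\rangle$ and $\mathcal E=\int(\beta F+\|\dot u\|^2)\,dt$. Over any interval, the increment of $\Lambda$ is at least
$$-\int\epsilon\langle z^*,\xi\rangle\,d\tau-C\sqrt{\mathcal E\,\Gamma}-\Gamma_0\sup\|u\|.$$
Here all integrals and the supremum refer to that interval, and $C$ is absolute.

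*Proof.* By (3), (7) and $u_i^-\xi_i\ge0$,
$$\Lambda'\ge-\epsilon\langle z^*,\xi\rangle+\sum_ir_iu_i+\langle\dot u,\xi'\rangle.$$
Now use $r_iu_i\ge-r_i^+u_i^--r_i^-u_i^+$, the bound $\Phi(z^*+u)\le F(u)$, and the Cauchy–Schwarz inequality. ∎

We next build test pairs that keep $\Gamma$ small over arbitrarily long times. Let $M\ge1$, let $T_0$ be large, and let $T_j^{1.1}\le T_{j+1}\le T_j^{1.3}$. *Stage $j$* is the interval $[MT_j,MT_{j+1}]$, during which $\nu$ moves from $\mathbf f_j$ to $\mathbf f_{j+1}$. Fix a smooth $\psi\ge0$ supported in $[1,2]$ with integral $1$.

A *quiet* stage uses $n=\lfloor\sqrt{\ln T_j}\rfloor$ new coordinates, numbered here $1,\dots,n$. For $0\le i\le n$, put
$$\nu_i=\cos\tfrac{i\pi}{2n}\,\mathbf f_j+\sin\tfrac{i\pi}{2n}\,\mathbf f_{j+1},\qquad\tau_i=MT_j(4n^2)^i.$$
The vectors $\Delta_i=\nu_i-\nu_{i-1}$ have a common length $\theta\in[1/n,2/n]$. Set
$$k_i=\frac{\sqrt M}{\tau_i}\frac{\Delta_i}\theta,\qquad a_i=\frac M{\tau_i},\qquad\xi_i=\frac\theta{\sqrt M}\,\psi(\tau/\tau_i).$$
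Thus $\nu$ moves from $\nu_{i-1}$ to $\nu_i$ on $[\tau_i,2\tau_i]$. For large $T_0$, these intervals lie inside the stage. Since $\beta=o(\tau)$, on the $i$-th interval we also have
$$\tilde\nu=\nu_{i-1}+a\Delta_i\quad\text{with }-\tfrac14\le a\le1.\tag{18}$$
The sum of $\|k_i\|^2$ over all quiet stages tends to zero as $T_0\to+\infty$.

**Lemma 5.2.** Suppose that $\|\tilde\nu\|\le2$ at all times, and that each quiet stage $j$ has the following properties:

* $N\le M$ during the stage.
* After the stage, $\nu\perp\mathbf f_j$, and $\langle\nu,\mathbf f_{j+1}\rangle$ is nonincreasing and vanishes for $\tau\ge2MT_{j+2}$.

Then the coordinates of all quiet stages together contribute at most $C(\ln T_0)^{-1/2}$ to $\Gamma$, with $C$ independent of $M$.

*Proof.* Consider coordinate $i$ of stage $j$. For $\tau\le\theta^2\tau_i$, we have $|r_i|\le2\sqrt M/\tau_i$. For $\theta^2\tau_i\le\tau\le2\tau_i$, the preceding step is over, so (18) gives $|\langle\tilde\nu,\Delta_i\rangle|\le\theta^2$. Since $\epsilon\le a_i$ on the support of $\xi_i$, it follows that $|r_i|\le C\theta\sqrt M/\tau_i$ there. Therefore
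$$\int_{\tau\le2\tau_i}\big(r_i^2/a_i+\beta(\xi_i')^2\big)\,d\tau\le C\theta^2.$$

For $\tau\ge2\tau_i$, we claim that $r_i\ge0$. Within the stage, this follows from (18) and from $\langle\nu_l,\Delta_i\rangle\ge\theta^2/2$ for $i\le l\le n$. After the stage, it follows from $\tilde\nu\perp\mathbf f_j$ and $\langle\tilde\nu,\mathbf f_{j+1}\rangle\ge0$. Moreover, $r_i=0$ for $\tau\ge2MT_{j+2}$. Hence
$$\int_{\tau\ge2\tau_i}r_i^2\,d\tau\le8T_{j+2}/T_j^2\le8T_j^{-0.3}\le C\theta^2 .$$
So stage $j$ contributes at most $C/\sqrt{\ln T_j}$. These bounds decrease geometrically in $j$. ∎

**Theorem 5.1.** If $N$ is unbounded and (C1) fails, there is a problem with a trajectory for which $z$ is unbounded.

*Proof.* The ratio $N^*/(1+N)$ is unbounded, since otherwise $N\to+\infty$ and (C1) would hold. Hence there are arbitrarily large $\sigma_1<\sigma_2$ such that, with
$$M:=N(\sigma_1)=N^*(\sigma_2),\qquad R:=\sqrt{1+N(\sigma_2)},$$
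the ratio $\sqrt M/R$ is arbitrarily large. We build a finite-dimensional problem that charges the multiplier at $\sigma_1$ and discharges it at $\sigma_2$.

Take $T_0=\sigma_1/M=1/\epsilon(\sigma_1)$ and $T_{j+1}=T_j^{1.2}$. Let $J\ge0$ be maximal with $MT_J\le\sigma_2$, and make the stages $0,\dots,J-1$ quiet. Add two coordinates with $a_{\rm in}=a_{\rm out}=0$ and
$$k_{\rm in}=\frac{2H\sqrt M}{\sigma_1}\mathbf f_0,\quad\xi_{\rm in}=\frac{\psi(2\tau/\sigma_1)}{2H\sqrt M},\qquad k_{\rm out}=-\frac R{\sigma_2}\mathbf f_J,\quad\xi_{\rm out}=\frac{\psi(\tau/\sigma_2)}R,$$
where $H$ is a constant. Start from $\nu=\frac12\mathbf f_0$. Then $\nu(\sigma_1)=\mathbf f_0$, $\nu(\sigma_2)=\mathbf f_J$ and $\nu(2\sigma_2)=0$, and Lemma 5.2 applies.

For $\tau\le\sigma_1$, we have $\langle\tilde\nu,\mathbf f_0\rangle\ge3/8$ when $\sigma_1$ is large. So
$$r_{\rm in}\ge\Big(\frac{9H}{16}-\frac CH\Big)\frac{\sqrt M}{\sigma_1}\ge0$$
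for a suitable fixed $H$. Afterwards $r_{\rm in}$ remains nonnegative, and it vanishes beyond $2MT_1$. Thus $\int r_{\rm in}^2\,d\tau\le CT_1/T_0^2$. Also $|r_{\rm out}|\le CR/\sigma_2$, and $R^2/\sigma_2\to0$. The terms $\int\beta(\xi_i')^2d\tau$ of these two coordinates tend to zero because $\beta=o(\tau)$. Altogether, on $\{\tau\le2\sigma_2\}$ we have $\Gamma_0\le CR$, and $\Gamma\to0$ as $\sigma_1\to+\infty$.

Let $z^*=-\mathbf e_{\rm in}$, which need not have minimal norm, and let $u,\dot u,\lambda$ vanish initially. Theorem 3.1(ii) gives $\mathcal E\le CM$ up to $2\sigma_2$. Since $\epsilon\ge M/\sigma_1$ on the support of $\xi_{\rm in}$,
$$-\int\epsilon\langle z^*,\xi\rangle\,d\tau\ge\frac{\sqrt M}{4H}.$$
As $\Lambda$ vanishes at both ends, Lemma 5.1 yields $\sup\|u\|\ge C^{-1}\sqrt M/R$ for large $\sigma_1$.

Choose a sequence of such problems with $\sup\|u\|\ge4^n$ and $\|K\|\le2^{-n}$. For (17), system (3) is positively homogeneous in $(u,\lambda,z^*)$. Multiply the $n$-th vector $z^*$ by $2^{-n}$ and form the orthogonal sum of the problems. The system decouples, and the $n$-th block of $u$ reaches norm at least $2^n$. ∎

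**Theorem 5.2.** If $N$ is bounded and (C1) fails, there is a problem with a trajectory for which $z$ has no strong limit.

*Proof.* Here $\liminf N=0$. Fix $M\ge\max\{1,\sup N\}$. Let $z^*=0$, and start from $u=\dot u=0$ and $\lambda=\nu=\mathbf f_0$. For any problem (17), identity (4) gives $\|\lambda\|\le1$ and $\mathcal E+\sup\|u\|\le C$. By (7), $\|\tilde\lambda\|\le1$. Initially $\Lambda=1$.

We insert infinitely many *loud* stages, with parameters $\rho_1,\rho_2,\dots$ such that $\sum1/\rho_n$ is small. For $\rho=\rho_n$, choose a large $\sigma$ with
$$N(\sigma)\le\rho^{-2},\qquad1+\rho\le(\sigma/M)^{0.1},\qquad\frac{\dot\beta}\beta+\frac{1+\beta}\tau\le\frac1\rho\ \text{ for }\tau\ge\sigma.$$
If these times are sparse enough, $(T_j)$ can be chosen so that each of them equals some $MT_j$. The corresponding stage $j$ is loud, and all other stages are quiet.

A loud stage has a single coordinate $i$. Put $L=\rho\sigma$ and $\phi=\pi(\tau-\sigma)/L$, and set
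$$a_i=0,\qquad k_i=\frac\pi L\sqrt{\frac\gamma2}\,(\mathbf f_{j+1}-\mathbf f_j),\qquad\xi_i=\frac{\sin\phi}{\sqrt{2\gamma}}\ \text{ on }[\sigma,\sigma+L],$$
with $\xi_i=0$ elsewhere. On $[\sigma,\sigma+L]$,
$$\nu=\tfrac{1+\cos\phi}2\mathbf f_j+\tfrac{1-\cos\phi}2\mathbf f_{j+1},\qquad\langle\nu,k_i\rangle+\gamma\xi_i'=0,$$
so $|r_i|\le C/(\rho L)$ there. Before $\sigma$, we have $|r_i|\le C/L$. After $\sigma+L$, we have $0\le r_i\le C/L$, and $r_i=0$ beyond $MT_{j+2}$. So this coordinate contributes at most $C/\rho$ to $\Gamma+\Gamma_0$.

By Lemmas 5.1 and 5.2, $\Lambda\ge0.9$ at all times if $T_0$ is large and $\sum1/\rho_n$ is small. On the middle third of $[\sigma,\sigma+L]$ we have $\|\nu\|\le0.8$, and therefore
$$\dot u_i+\gamma u_i\ge0.1\sqrt{2\gamma}.$$
The length of this middle third in the time $t$ tends to infinity with $n$. At its end, $u_i\ge0.1\sqrt{2/\gamma}-o(1)$. This happens for infinitely many different coordinates, so the range of $u$ is not relatively compact. ∎

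**Theorem 5.3.** If (C1) holds and (C2) fails, there is a problem with a trajectory for which $z$ does not converge strongly to the minimal norm solution.

*Proof.* Here $N\to+\infty$. Let $\omega$ be as in (12), and put $h_k=2^{-2^k}$, so that $h_{k+1}=h_k^2$.

*Step 1: plateaus followed by drops.* Since $\epsilon$ is not slowly oscillating, there are $\varrho<1$ and pairs $a<\hat a$ with $a\to+\infty$, $\hat a/a\to1$ and $\epsilon(\hat a)\le\varrho\,\epsilon(a)$.

Fix $k\ge1$ and consider the points $a(1-h_k^{4i})$, $i\ge1$. By (6), for some $i$ bounded independently of $a$, the function $\epsilon$ changes by a factor at most $1+h_k^2$ between the $i$-th point and the next. Call these two points $\sigma_k$ and $\sigma_k+L_k$, and put $\epsilon_k=\epsilon(\sigma_k+L_k)$. For large $a$,
$$\epsilon(\sigma_k)\le(1+h_k^2)\epsilon_k,\qquad\epsilon\big(\sigma_k+(1+h_k^2)L_k\big)\le\varrho\,\epsilon_k.\tag{19}$$
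Set $Z_k=h_k^2\epsilon_kL_k$ and $s_k=\epsilon_k/\sqrt{Z_k}$. The ratio $L_k/\sigma_k$ is bounded below independently of $a$. Choosing $a$ successively large, we can thus arrange that $\sigma_k$ increases to infinity and
$$\omega(2\sigma_k)L_k\ge h_k^{-4},\qquad(k+1)\epsilon_k\le h_k^2,\qquad s_{k+1}\le s_k/2,\qquad s_{k+1}\sigma_k\le2^{-k}.\tag{20}$$
In particular, $1+\beta\epsilon\le CZ_k$ on $W_k=[\sigma_k,2\sigma_k]$, and $s_k^2=o(\epsilon_k)$.

*Step 2: the problem.* Let $K\mathbf e_0=0$, $K\mathbf e_j=s_j\mathbf f_j$ for $j\ge1$, and $z^*=-\mathbf e_0$. Put
$$\mathcal C=\Big\{u:\ u_0\le\sum_{j=1}^ku_j+h_{k+1}\ \text{ for all }k\ge1\Big\},\qquad\Phi(z^*+u)=\tfrac12\operatorname{dist}^2(u,\mathcal C).$$
The solution set is $\{z^*-r\mathbf e_0:r\ge0\}$, so $z^*$ has minimal norm. Let $u,\dot u,\lambda$ vanish initially, and suppose for contradiction that $u\to0$. Then Propositions 4.2 and 4.3 apply to the filter (12). In particular, $\chi=o(\epsilon)$.

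The vector $\mathbf n=\nabla\Phi(z^*+u)$ is normal to $\mathcal C$ at the projection of $u$. Since $\mathbf e_j$ and $-\mathbf e_0-\mathbf e_j$ are recession directions of $\mathcal C$ for $j\ge1$, we have $0\le-\mathbf n_j\le\mathbf n_0$. Averaging $\nabla F=\mathbf n+K^*Ku$ and using the definition of $\chi$ gives, uniformly in $j\ge1$,
$$\pi_0=c+o(\epsilon),\qquad s_j\mu_j=-\pi_j+o(\epsilon),\qquad-Cs_j^2\le-\pi_j\le\pi_0+Cs_j^2.\tag{21}$$

*Step 3: the energy on $W_k$.* By (21), $|\mu_j|\le C(\epsilon/s_j+s_j)$. By (7), $|\lambda_j|\le Cs_j\tau$. Use the first bound for $j\le k$ and the second for $j>k$. With (20) and Proposition 4.3, we obtain
$$\|\lambda\|^2+\|\mu\|^2+\|\tilde\lambda\|^2\le CZ_k\quad\text{on }W_k.$$
Next, $\beta Y\le CU/\omega\le CZ_k$, and so
$$\beta F\le\beta Y+\beta\langle\pi,u\rangle\le\beta Y+C\beta\epsilon+\|\mu\|\,\beta\|Ku\|\le CZ_k.$$
Thus $|\hat E|\le CZ_k$ on $W_k$.

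The definition of $\mathcal C$ gives $u_0\le\sum_{j=1}^ku_j+h_k^2+\sqrt{k+1}\,\|\mathbf n\|$. Also $F\ge\frac12\|\mathbf n\|^2$ and $q\ge-u_0$. On the plateau $I_k=[\sigma_k,\sigma_k+L_k]$, (19) and (20) therefore give
$$F+\epsilon q\ge-\epsilon_k\sum_{j=1}^ku_j-Ch_k^2\epsilon_k.$$
By (7), $\vartheta u_j=\tilde\lambda_j'/s_j$. Hence the integral of $\vartheta\epsilon_k\sum_{j=1}^ku_j$ over $I_k$ is $O(Z_k)$. Integrating (4), we obtain
$$\int_{I_k}(G+\epsilon\|u\|^2)\,d\tau\le CZ_k.$$
Now (15), (16) and (20) give $\int_{I_k}U\,d\tau\le CZ_k$. So $U\le Ch_k^2\epsilon_k$ at some point in the second half of $I_k$. At that point $c-\epsilon_k\le Ch_k^2\epsilon_k$, by (14), (19) and (20). Applying (15) once more, we find
$$P\le U\le Ch_k^2\epsilon_k\quad\text{at }\sigma_k+L_k .$$

*Step 4: the contradiction.* The vector $h_k(\mathbf e_0+\mathbf e_k)$ belongs to $\mathcal C$. Inserting it in the inequality of (F3) gives $\pi_0+\pi_k\le P/h_k+s_k^2$. By Step 3 and (21),
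$$s_k\mu_k\ge(1-o(1))\epsilon_k\quad\text{at }\sigma_k+L_k.$$
On the other hand, (14) and (19)–(21) give
$$s_k\mu_k\le(\varrho+o(1))\epsilon_k\quad\text{at }\sigma_k+(1+2h_k^2)L_k.$$
By (7), between these two times $s_k\tilde\lambda_k$ changes by at most
$$2s_k^2h_k^2L_k\max_{W_k}\|u\|=2\epsilon_k\max_{W_k}\|u\|=o(\epsilon_k).$$
By Proposition 4.3, $s_k\|\tilde\lambda-\mu\|=o(\epsilon_k)$ on $W_k$. This contradicts $\varrho<1$. ∎

This completes the proof of Theorem 4.1.

## 6 Examples

**Example 6.1.** Let $\beta(t)=t^{r_1}$ and $\epsilon(t)=at^{-r_2}$, with $r_1\ge0$ and $a,r_2,t_0>0$. Strong convergence to the minimal norm solution is guaranteed exactly when $r_2\le r_1+1$. The endpoint is included for every $a>0$. The inferior limit result of [10] covers $1<r_2<r_1$.

**Example 6.2.** Let $\epsilon=1/(\tau\ln(1+\tau))$, with any $\beta$ satisfying (H). Then $\int\beta\epsilon=+\infty$ but $N\to0$. By Theorem 5.2, strong convergence can fail.

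**Example 6.3.** For $t\ge e^2$, let
$$\beta(t)=t^3,\qquad\epsilon(t)=t^{-5/2}\exp\big(-4\sqrt{\ln t}\,\sin\sqrt{\ln t}\,\big).$$
With $s=\ln t$, the derivative of $\ln\epsilon$ with respect to $s$ is at most $-\frac52+2\sqrt{1+1/s}<0$. Since $\epsilon=t^{-5/2+o(1)}$, the hypotheses of [10, Theorem 5.1] hold for large $t_0$. However,
$$\ln N=\tfrac32s-4\sqrt s\sin\sqrt s+O(1),$$
and its decrease between $\sqrt s=2\pi n$ and $\sqrt s=2\pi n+\frac12$ tends to infinity with $n$. By Theorem 5.1 and [10, Theorem 5.1], some trajectory satisfies
$$\liminf_{t\to+\infty}\|z(t)-z^*\|=0,\qquad\limsup_{t\to+\infty}\|z(t)-z^*\|=+\infty,$$
where $z^*$ is the minimal norm solution.

**Example 6.4.** Let $\beta(t)=t^3$, and let $\epsilon$ be smooth, nonincreasing and equal to $4^{-n}$ on $[2^n+1,2^{n+1}]$ for $n\ge1$. Then (C1) holds and (C2) fails. So convergence can fail, although $\epsilon$ is comparable to $t^{-2}$, for which it is guaranteed.

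## 7 Conclusions

Under (H), conditions (C1) and (C2) describe exactly when Tikhonov regularization of the primal variables selects the minimal norm solution. The unregularized multiplier can keep energy acquired when $\tau\epsilon$ was large and return it to the primal variables when $\tau\epsilon$ is small. Condition (C1) prevents this. Condition (C2) excludes sudden drops of $\epsilon$ that the multiplier cannot follow.

The counterexamples are infinite-dimensional, and weaker conditions may suffice in finite dimension. The boundary case $\gamma\delta=1$ and exponentially growing time scalings are not covered here.
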